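\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\mbbH}{\mathbb{H}}
\newcommand{\mbbR}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On Feige's inequality with random or optimally chosen weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a weighted average of $n$ independent non-negative random variables of mean $1$, with largest weight $M$, and let $\delta>0$.
By results of Paulin and Ling, the average is less than $1+\delta$ with probability at least $\min(\frac{\delta}{\delta+M},\frac1e)$.
We show that if the weights are multiplied by independent standard exponential variables and renormalized, then the bound improves to $\min(1-(1+\delta)^{-1/M},\frac12)$.
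We also determine how much can be gained by choosing the weights with full knowledge of the distributions.
In the worst case, the best weighted average reaches $1+\delta$ with probability exactly $(1+\delta)^{-n}$ if $(1+\delta)^n\le2$.
As $n\to\infty$, uniformly for bounded $\delta$, this probability is asymptotic to $\max((1+\delta)^{-n},\min(\frac12,\frac{\log(1+1/\delta)}{\log n}))$.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X_1,\dotsc,X_n$ are independent non-negative random variables of mean $1$, and $T=1+\delta$ with $\delta>0$.
Given positive weights $\mu_1,\dotsc,\mu_n$ with sum $1$, we write $M$ for the largest one and put $Z=\sum_{j=1}^n\mu_jX_j$.

Feige \cite{Feige} conjectured that
\begin{equation}\label{Eq:Feige}
P(Z<T)\ge\min\left(\frac{\delta}{\delta+M},\frac1e\right).
\end{equation}
Paulin \cite{Paulin} derived \eqref{Eq:Feige} from Samuels' conjecture \cite{Samuels}, which gives the exact minimum of $P(Z<T)$ for each choice of weights.
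The case $\delta\ge M$ of \eqref{Eq:Feige} was proved in \cite{Fu}, \cite{NieWei}.
Ling \cite{Ling} then proved Samuels' conjecture, so \eqref{Eq:Feige} is now a theorem; see \cite{HanNie} for a refinement.

Neither term of \eqref{Eq:Feige} can be improved.
If a variable of weight $M$ takes the values $0$ and $1+\frac{\delta}{M}$ and the others are constant, then $P(Z<T)=\frac{\delta}{\delta+M}$.
If each $X_j$ takes the values $0$ and $\frac{T}{\mu_j}$, then $P(Z<T)=\prod_j(1-\frac{\mu_j}{T})<e^{-1/T}$.
Both examples are fitted to the weights.
We ask how far the bound improves when this is not possible, because the weights are random or are chosen after the distributions.

Let $\xi_1,\dotsc,\xi_n$ be standard exponential variables, independent of each other and of the $X_j$, and let
\[
Z^*=\frac{\sum_{j=1}^n\mu_j\xi_jX_j}{\sum_{j=1}^n\mu_j\xi_j}.
\]
For equal weights $\mu_j$, this is the Bayesian bootstrap mean of Rubin \cite{Rubin}.
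Our first result improves both terms of \eqref{Eq:Feige} for $Z^*$.

\begin{theorem}\label{Thm:random}
For all weights $\mu_1,\dotsc,\mu_n$ and all $\delta>0$,
\[
P(Z^*<T)\ge\min\left(1-T^{-1/M},\frac12\right).
\]
\end{theorem}

By Bernoulli's inequality, $1-T^{-1/M}>\frac{\delta}{\delta+M}$ whenever $M<1$.
The theorem is sharp for equal weights when $T^n\le2$.
Indeed, let
\begin{equation}\label{Eq:example}
P(X_j=T)=\frac1T,\qquad P(X_j=0)=\frac{\delta}{T}\qquad(1\le j\le n).
\end{equation}
Then every weighted average reaches $T$ with probability at least $T^{-n}$, with equality if all its weights are positive.

To see whether some other choice of weights could do better, let $\Delta_n$ be the set of $a\in[0,1]^n$ with $\sum_ja_j=1$, and define
\[
V(n,\delta)=\inf_{X_1,\dotsc,X_n}\ \sup_{a\in\Delta_n}P\Bigl(\sum_{j=1}^na_jX_j<T\Bigr).
\]
Here the weights may depend on the distributions of the $X_j$, but not on their values.
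Random weights independent of the $X_j$ cannot guarantee more than $V(n,\delta)$ either.

\begin{theorem}\label{Thm:optimal}
\begin{enumerate}
\item[(a)] If $T^n\le2$, then $V(n,\delta)=1-T^{-n}$. If $T^n\ge2$, then $V(n,\delta)\ge\frac12$.
\item[(b)] Fix $D>0$. As $n\to\infty$, uniformly for $\delta\in(0,D]$,
\[
1-V(n,\delta)=(1+o(1))\max\left(T^{-n},\ \min\left(\frac12,\frac{\log(1+1/\delta)}{\log n}\right)\right).
\]
\end{enumerate}
\end{theorem}

In particular, for fixed $c>0$, $\gamma\in(0,1)$ and $\delta>0$,
\begin{gather*}
V(n,c/n)\to\min\left(1-e^{-c},\tfrac12\right),\qquad V(n,n^{-\gamma})\to\max\left(1-\gamma,\tfrac12\right),\\
1-V(n,\delta)\sim\frac{\log(1+1/\delta)}{\log n}.
\end{gather*}
So no other rule for choosing the weights can raise the constant $\frac12$ in Theorem \ref{Thm:random}, even when $\delta$ is as large as $n^{-1/2}$.
Also, the formula in (a) does not extend to all $T^n\le C$ for any constant $C>2$.
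All our lower bounds for $V$ come from random weights that ignore the distributions, and all our upper bounds come from identically distributed variables.

Two earlier results are close to these.
The first is the theorem of Vlassis and Thomas \cite{VT}, conjectured by Gaffke \cite{Gaffke}, from which we take the idea of exponential weights.
For equal $\mu_j$ it implies $P(Z^*\le R^{-1/n})\ge\frac12$, where $R$ is uniform on $(0,1)$ and independent of $Z^*$.
Theorem \ref{Thm:random} shows that this unbounded random threshold can be replaced by its median $2^{1/n}$, and it gives the exact bound at every threshold in $(1,2^{1/n}]$.
The second is the theorem of Chi, Sun and Wang \cite{CSW}, conjectured by \L uczak, Mieczkowska and \v Sileikis.
It states that $P(Z<T)\ge\min(1-T^{-n},(1-\frac1{nT})^n)$ for equal weights and identically distributed variables.
Example \eqref{Eq:example} is one of the extremal cases there too.
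That bound fails without identical distribution, and for $\delta=c/n$ its second term still tends to $\frac1e$.

Our proofs use none of the above results.
For Theorem \ref{Thm:random} we divide the characteristic function of a weighted sum by the one belonging to \eqref{Eq:example}, and move the inversion integral to a path on which the quotient is real.
This is a form of the method of steepest descent; paths of the same kind appear in Kwa\'snicki's work on L\'evy processes \cite{Kwasnicki}.
The examples for Theorem \ref{Thm:optimal}(b) are truncated stable laws.
Ibragimov and Walden \cite{IW} used such laws, in a different setting, to show that averaging need not reduce risk.

\section{Proofs of the theorems}

Logarithms, powers and arguments of complex numbers take their principal values.
Let $\mbbH$ be the open upper half-plane, and let
\[
Q=\left\{w\in\mbbH:\re w>-\tfrac12\right\}.
\]
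The map $w\mapsto w(w+1)=(w+\frac12)^2-\frac14$ sends $Q$ conformally onto $\mbbH$.
The five lemmas quoted below are proved in Section \ref{Sec:lemmas}.

\begin{proof}[Proof of Theorem \ref{Thm:random}]
Let $N=\frac1M\ge1$.
It suffices to show that
\begin{equation}\label{Eq:goal}
P(Z^*>T)\le T^{-N}\qquad\text{whenever }1<T^N\le2.
\end{equation}
Indeed, approximating $T$ from below then gives the same bound for $P(Z^*\ge T)$, and the case $T^N>2$ follows by monotonicity.
We may assume that each $X_j$ takes finitely many values: replace it by its conditional expectations with respect to increasing finite $\sigma$-fields generating $\sigma(X_j)$, and use Fatou's lemma.
Approximating $T$ from below once more, we may also assume that no $X_j$ takes the value $T$.
Note that $N\delta\le1$, because $1+N\delta\le T^N\le 2$.

Put
\[
r_j=\frac{\mu_j}{M}\in(0,1],\qquad Y_j=r_j(X_j-T),\qquad W=\sum_{j=1}^n\xi_jY_j.
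\]
Then $\sum_jr_j=N$, and $Z^*>T$ if and only if $W>0$.
Define
\[
f_j(w)=E\frac{w}{w-Y_j},\qquad F=\prod_{j=1}^nf_j,\qquad g(w)=\frac{w+1}{w+T},\qquad G=g^N.
\]
(For equal weights and the distribution \eqref{Eq:example}, we would have $f_j=g$.)
The function $F$ is rational, with $F(0)=0$ and $F(\infty)=1$.
For $y>0$ we have $F(iy)=Ee^{-iW/y}$.
Since $W$ has no atoms, the Fourier inversion formula gives
\begin{equation}\label{Eq:inversion}
\pi P(W>0)=\frac{\pi}{2}-\int_0^\infty\im F(iy)\,\frac{dy}{y},
\end{equation}
where the integral converges absolutely.

For $w\in\mbbH$, the number $f_j(w)/w$ lies in the open lower half-plane.
So $f_j(w)\ne0$ and
\begin{equation}\label{Eq:arg}
\arg f_j(w)=\arg w+\arg\frac{f_j(w)}{w}\in(\arg w-\pi,\arg w).
\end{equation}
Hence $\Lambda=\sum_j(\log f_j-r_j\log g)$ is holomorphic on $\mbbH$, and $F=Ge^{\Lambda}$.
Define a holomorphic function $\Psi$ on $\mbbH$ by
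\[
\Psi(w(w+1))=-w(w+1)\Lambda(w)\qquad(w\in Q).
\]

Fix $\eta>0$, and let
\[
F_\eta(w)=F(w)\exp\left(-\frac{i\eta}{w(w+1)}\right)\qquad(w\in Q).
\]
The exponent has negative real part, so $|F_\eta|\le|F|$ on $Q$.
Lemma \ref{Lemma:path} provides a smooth path $\zeta\colon(0,\infty)\to\mbbH$ with $s\zeta(s)=\Psi(\zeta(s))+i\eta$, which tends to $\infty$ as $s\to0$ and to $0$ as $s\to\infty$.
Let $w(s)\in Q$ be given by $w(s)(w(s)+1)=\zeta(s)$.
This path also runs from $\infty$ to $0$.
Its equation reads $\Lambda(w(s))-i\eta/\zeta(s)=-s$, so
\begin{equation}\label{Eq:on-path}
F_\eta(w(s))=e^{-s}G(w(s)).
\end{equation}

If $u$ is holomorphic on $Q$ and $u(w)=1+O(1/|w|)$ at infinity, let
\[
H_u(w)=\arg w-\im\int_w^{w+i\infty}\frac{u(v)-1}{v}\,dv.
\]
Then $H_u$ is the imaginary part of a primitive of $u(w)/w$, and $H_u(w)-\arg w\to0$ as $w\to\infty$.
By Lemma \ref{Lemma:harmonic}, the function $H_G$ is bounded, and $H_G\le\pi T^{-N}$ on $Q$.
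From \eqref{Eq:on-path} we get
\[
\frac{d}{ds}\Bigl(H_{F_\eta}(w(s))-e^{-s}H_G(w(s))\Bigr)=e^{-s}H_G(w(s)).
\]
The expression in the large parentheses tends to $0$ as $s\to0$.
Since $F_\eta(w)/w$ is bounded near $0$ in the convex set $Q$, the function $H_{F_\eta}$ has a limit at $0$, which we may compute along the imaginary axis.
Integrating over $s\in(0,\infty)$, we therefore obtain
\begin{equation}\label{Eq:main}
\frac{\pi}{2}-\int_0^\infty\im F_\eta(iy)\,\frac{dy}{y}=\int_0^\infty e^{-s}H_G(w(s))\,ds\le\pi T^{-N}.
\end{equation}

There is a constant $C$ with $|F(iy)|\le\min(1,Cy)$ for all $y>0$.
Since $|e^z-1|\le\min(2,|z|)$ for $\re z\le0$, it follows that
\[
\frac{|F_\eta(iy)-F(iy)|}{y}\le\min\left(2C,\frac{\eta}{y^3}\right).
\]
So as $\eta\to0$, the left side of \eqref{Eq:main} tends to the right side of \eqref{Eq:inversion}.
This proves \eqref{Eq:goal}.
\end{proof}

For the second theorem we need three known facts.
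\begin{enumerate}
\item[(F1)] (Sparre Andersen; see \cite[Section XII.7]{Feller}.)
If $S_k$ is a random walk on $\mbbR$ with independent identically distributed steps and $S_0=0$, then
\[
P(S_k<0\text{ for all }k\ge1)=\exp\Bigl(-\sum_{k\ge1}\frac{P(S_k\ge0)}{k}\Bigr).
\]
\item[(F2)] (Zaitsev \cite{Zaitsev}; see also \cite[Theorem 1]{GZ}.)
Let $\nu_1,\dotsc,\nu_n$ be probability distributions on $\mbbR$, and let $t\in(0,1)$.
Consider a sum of $n$ independent terms, where the $j$th is drawn from $\nu_j$ with probability $t$ and is $0$ otherwise.
Its distribution function differs everywhere by at most $C_0t$ from that of the compound Poisson law with intensity measure $t\sum_j\nu_j$.
Here $C_0$ is an absolute constant.
\item[(F3)] (See \cite[Chapter VIII]{Bertoin}.)
For $\alpha\in(1,2)$ there is a stable random variable $U$ with $Ee^{-\lambda U}=\exp(\lambda^\alpha)$ for all $\lambda\ge0$.
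It satisfies $EU=0$ and $P(U\ge0)=1-\frac1\alpha$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{Thm:optimal}]
Apply Theorem \ref{Thm:random} with equal weights and condition on the $\xi_j$.
Together with example \eqref{Eq:example}, this gives
\begin{equation}\label{Eq:V}
T^{-n}\le1-V(n,\delta)\le\max\left(T^{-n},\tfrac12\right),
\end{equation}
which proves (a).

Let $L=\log\frac{T}{\delta}$ and $\beta=\frac{L}{\log n}$.
For $\delta\le D$ we have $L\ge L_0:=\log(1+\frac1D)>0$.
In view of \eqref{Eq:V}, part (b) will follow from
\begin{equation}\label{Eq:beta}
(1-o(1))\min\left(\tfrac12,\beta\right)\le1-V(n,\delta)\le(1+o(1))\beta.
\end{equation}
All estimates below are uniform in $\delta\in(0,D]$.

We begin with the upper bound in \eqref{Eq:beta}.
Fix $X_1,\dotsc,X_n$, and let
\[
q=\inf_{a\in\Delta_n}P\Bigl(\sum_ja_jX_j\ge T\Bigr).
\]
Let $\nu_j$ be the distribution of $X_j-T$, and let $S_k$ be the random walk with step distribution $\frac1n\sum_j\nu_j$.
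The sequence $T+\frac{S_k}{k}$ is a non-negative reverse martingale of mean $1$.
By Doob's maximal inequality, $P(S_k\ge0\text{ for some }k\ge1)\le\frac1T$.
So (F1) yields
\begin{equation}\label{Eq:series}
\sum_{k\ge1}\frac{P(S_k\ge0)}{k}\le L.
\end{equation}
Every set $J\subseteq\{1,\dotsc,n\}$, including the empty set, satisfies $P(\sum_{j\in J}(X_j-T)\ge0)\ge q$.
Choose $J$ at random, including each index independently with probability $t$.
Then (F2) gives
\[
q\le C_0t+e^{-nt}+\sum_{k\ge1}e^{-nt}\frac{(nt)^k}{k!}P(S_k\ge0).
\]
For large $n$, integrate this against $\frac{dt}{t}$ over $[\frac{\log n}{n},\frac1{\log n}]$.
Using $\int_0^\infty e^{-nt}\frac{(nt)^k}{k!}\frac{dt}{t}=\frac1k$ and \eqref{Eq:series}, we find
\[
q\,(\log n-2\log\log n)\le\frac{C_0}{\log n}+\frac{1}{n\log n}+L.
\]
As $L\ge L_0$, this shows that $q\le(1+o(1))\beta$, uniformly in the $X_j$.

We now construct the examples for the lower bound.
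Fix $\varepsilon\in(0,1)$; implied constants may depend on $\varepsilon$ and $D$.
Put
\[
\rho=(1-\varepsilon)\min\left(\tfrac12,\beta\right),\qquad\alpha=\frac1{1-\rho},\qquad h=\frac1{n\log n},\qquad A=e^{\varepsilon L/2}.
\]
Then
\[
1<\alpha\le\frac2{1+\varepsilon},\qquad\alpha-1\le2\rho,\qquad\rho\le\frac{(1-\varepsilon)L}{\log n},\qquad h=o(\rho).
\]
Let $U$ be as in (F3), so that $P(U\ge0)=\rho$.
Lemma \ref{Lemma:truncation} gives a variable $U'\ge-A$ such that
\begin{equation}\label{Eq:rare}
P(U'<U)\le(2^\alpha-2)h+O(h^2)=O(\rho h)=o(\rho/n)
\end{equation}
and, with $\lambda=A^{1/(2\alpha-2)}$,
\begin{equation}\label{Eq:mean}
-EU'\ge\alpha h^\rho\bigl(2-2^{\alpha-1}+O(h)\bigr)-\exp\bigl(-\lambda(A-\sqrt A)\bigr).
\end{equation}

For large $n$, the factor $2-2^{\alpha-1}+O(h)$ is bounded below by a positive constant and equals $1+O(\rho)$.
So it is $e^{O(\rho)}=e^{o(L)}$.
Also $h^\rho\ge e^{-(1-\varepsilon)L-o(L)}$.
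Hence the first term on the right of \eqref{Eq:mean} is at least $e^{-(1-3\varepsilon/4)L}=e^{\varepsilon L/4}Ae^{-L}$ for large $n$.
Next,
\[
\lambda\ge e^{\varepsilon L/(8\rho)}\ge n^{\varepsilon/8},\qquad A-\sqrt A\ge\sqrt A-1\ge\frac{\varepsilon L}{4}.
\]
So the term subtracted in \eqref{Eq:mean} is at most $\exp(-n^{\varepsilon/8}\varepsilon L/4)$, which is $o(e^{-L})$ because $L\ge L_0$.
Thus for large $n$,
\[
-EU'\ge\bigl(e^{\varepsilon L_0/4}-o(1)\bigr)Ae^{-L}\ge Ae^{-L}=\frac{A\delta}{T}.
\]

Take independent copies $(U_j,U'_j)$ of $(U,U')$, and set
\[
X_j=1+\frac{T}{A}(U'_j-EU')\ge T+\frac{T}{A}U'_j\ge0.
\]
These variables have mean $1$.
For every $a\in\Delta_n$, the Laplace transform in (F3) shows that $\sum_ja_jU_j$ is distributed as a positive multiple of $U$.
So by \eqref{Eq:rare},
\[
P\Bigl(\sum_ja_jX_j\ge T\Bigr)\ge P\Bigl(\sum_ja_jU_j\ge0\Bigr)-nP(U'<U)=(1-o(1))\rho,
\]
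where the error term does not depend on $a$.
Since $\varepsilon$ was arbitrary, \eqref{Eq:beta} follows.
\end{proof}

\section{Lemmas used in the proofs}\label{Sec:lemmas}

In the first four lemmas we keep the notation and the assumptions of the proof of Theorem \ref{Thm:random}.
For a point $w=-\frac12+i\tau$ with $\tau>0$, we write
\[
p(x)=\frac{\tau}{(x+\frac12)^2+\tau^2}\qquad(x\in\mbbR).
\]
This is the derivative of $x\mapsto\arg(w-x)$.
In particular, $\arg g(w)=\int_{-T}^{-1}p$.

Our first lemma compares $f_j$ with $g$ on the vertical side of $Q$.
It is the only place in the proof of Theorem \ref{Thm:random} where $X_j\ge0$ is needed.

\begin{lemma}\label{Lemma:argument}
If $w=-\frac12+i\tau$ with $\tau>0$, then $\arg f_j(w)\ge r_j\arg g(w)$ for every $j$.
\end{lemma}

\begin{proof}
We drop the index $j$.
Let $z=w+rT$ and $m=f(w)/w=E\frac1{z-rX}$.
We claim that there is an interval $I\subseteq[-rT,0]$ of length $r$ such that
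\begin{equation}\label{Eq:interval}
\arg z+\arg m\ge-\int_Ip.
\end{equation}

Suppose first that $\re z\ge\frac r2$.
Then $I=[-\frac{1+r}{2},-\frac{1-r}{2}]$ is contained in $[-rT,0]$, and $\int_Ip=2\arctan\frac{r}{2\tau}$.
Since $EX=1$, we have
\[
zm=E\left[X\left(1+\frac{r}{z-rX}\right)\right].
\]
As $X\ge0$, this is a convex combination of numbers of the form $1+\frac{r}{x+i\tau}$ with $x\in\mbbR$.
All of them lie in the closed disc with center $1-\frac{ir}{2\tau}$ and radius $\frac{r}{2\tau}$, so $zm$ does too.
The arguments of the points of this disc lie in $[-2\arctan\frac r{2\tau},0]$.
The sum $\arg z+\arg m$ is in $(-\pi,\pi)$, so it equals $\arg(zm)$, and \eqref{Eq:interval} follows.

If instead $\re z<\frac r2$, take $I=[-rT,-r\delta]$.
Then $\int_Ip=\arg(z-r)-\arg z$, so \eqref{Eq:interval} says that $\arg(z-r)+\arg m\ge0$.
This sum is again in $(-\pi,\pi)$, so it suffices to check that $\im((z-r)m)\ge0$.
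Using $EX=1$, we compute
\begin{align*}
\im((z-r)m)&=r\tau\,E\left[(X-1)\left(\frac1{|z-r|^2}-\frac1{|z-rX|^2}\right)\right]\\
&=r^2\tau\,E\,\frac{(X-1)^2(rX+r-2\re z)}{|z-r|^2|z-rX|^2}\ge0.
\end{align*}
This proves the claim.

The set $B=[-rT,0]\setminus I$ has measure $r\delta$.
Since $\arg w-\arg z=\int_{-rT}^0p$, it follows from \eqref{Eq:arg} and \eqref{Eq:interval} that $\arg f(w)\ge\int_Bp$.
For $x\le0$ let $b(x)=\max(p(0)-p(x),0)$.
This function is non-increasing, vanishes on $[-1,0]$, and equals $p(0)-p(x)$ for $x\le-1$.
Therefore
\begin{align*}
\int_Bp&\ge r\delta p(0)-\int_{-rT}^0b(x)\,dx=r\delta p(0)-r\int_{-T}^0b(rx)\,dx\\
&\ge r\delta p(0)-r\int_{-T}^0b(x)\,dx=r\int_{-T}^{-1}p=r\arg g(w).\qedhere
\end{align*}
\end{proof}

The maximum principle turns this boundary inequality into a property of $\Psi$.
We write $\log^+x=\max(\log x,0)$.

\begin{lemma}\label{Lemma:Psi}
There is a constant $C$ such that for every $\zeta\in\mbbH$,
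\[
\im\Psi(\zeta)\ge0\qquad\text{and}\qquad|\Psi(\zeta)|\le C\left(1+\log^+\frac1{\im\zeta}\right).
\]
\end{lemma}

\begin{proof}
Write $\zeta=w(w+1)$ with $w\in Q$.
As $w\to\infty$, both $\log f_j(w)$ and $r_j\log g(w)$ equal $-\frac{r_j\delta}{w}+O(|w|^{-2})$.
So $\zeta\Lambda(w)$ is bounded outside some disc.
On the part of $Q$ inside this disc, $\im\Lambda$ and $\log|g|$ are bounded.
The rational function $F$ has only real zeros and poles, so on this part
\[
|\re\Lambda(w)|=O\left(1+\log^+\frac1{\im w}\right),\qquad\im\zeta=(2\re w+1)\im w=O(\im w).
\]
This proves the bound for $|\Psi|$.
It also shows that the harmonic function
\[
v(w)=\im(\zeta\Lambda(w))=\re\zeta\,\im\Lambda(w)+\im\zeta\,\re\Lambda(w)
\]
is bounded on $Q$.
We must show that $v\le0$.

On the vertical side of $Q$, the number $\zeta$ is negative and $\im\Lambda\ge0$ by Lemma \ref{Lemma:argument}, so $v\le0$ there.
Now let $w$ tend to a real point $x>-\frac12$ which is not a zero or pole of $F$; in particular $x\ne0$.
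Then $\im\zeta\,\re\Lambda(w)\to0$ and $\arg g(w)\to0$.
If $x>0$, then $x(x+1)>0$ and $\arg w\to0$, so $\limsup\im\Lambda(w)\le0$ by \eqref{Eq:arg}.
If $x<0$, then $x(x+1)<0$ and $\arg w\to\pi$, so $\liminf\im\Lambda(w)\ge0$ by \eqref{Eq:arg}.
In both cases $\limsup v(w)\le0$.
The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points, including $\infty$.
So $v\le0$ on $Q$.
\end{proof}

We can now construct the path of integration.

\begin{lemma}\label{Lemma:path}
Let $\eta>0$.
For each $s>0$, the equation $s\zeta=\Psi(\zeta)+i\eta$ has exactly one solution $\zeta(s)\in\mbbH$.
It depends smoothly on $s$, tends to $\infty$ as $s\to0$, and tends to $0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lemma:Psi}, every solution has $\im\zeta\ge\frac\eta s$, and $\Psi$ is bounded on the half-plane $\im\zeta\ge\frac{\eta}{2s}$.
Consider the region $\{\im\zeta>\frac{\eta}{2s},\ |\zeta|<R\}$ for any sufficiently large $R$.
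For $t\in[0,1]$, the function $s\zeta-i\eta-t\Psi(\zeta)$ has no zero on its boundary: the imaginary part is negative on the straight part, and $s\zeta$ dominates on the circular part.
By the argument principle, the number of zeros in the region, counted with multiplicity, is independent of $t$.
For $t=0$ it is $1$.

So the solution exists, is unique, and is a simple zero.
It is smooth in $s$ by the implicit function theorem.
Both limits follow from
\[
\frac{\eta}{s}\le|\zeta(s)|\le\frac1s\left(\eta+C+C\log^+\frac s\eta\right).\qedhere
\]
\end{proof}

The next lemma explains the two terms in Theorem \ref{Thm:random}.
They come from the values of $H_G$ at the two ends of the vertical side of $Q$.

\begin{lemma}\label{Lemma:harmonic}
The function $H_G$ is bounded on $Q$, and $H_G\le\pi T^{-N}$.
\end{lemma}

\begin{proof}
We have $G(0)=T^{-N}$, so $H_G(w)-T^{-N}\arg w$ is the imaginary part of a primitive of $\frac{G(w)-G(0)}{w}$.
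This quotient is holomorphic for $\re w>-1$ and real on $(-1,\infty)$.
Hence $H_G(w)-T^{-N}\arg w$ extends continuously to the closure of $Q$ and is constant on $[-\frac12,\infty)$.
Since $H_G(w)-\arg w\to0$ at infinity, the constant is $0$, and $H_G$ is bounded.
Thus $H_G=0$ on $(0,\infty)$ and $H_G=\pi T^{-N}$ on $[-\frac12,0)$.
By the maximum principle, it remains to bound $H_G$ at the points $w=-\frac12+i\tau$.

Let $\kappa=2T-1>1$, $\varphi=\arctan\frac1{2\tau}$ and $\psi=\arctan(\kappa\tan\varphi)$.
Then $\arg w=\frac\pi2+\varphi$ and $\arg g(w)=\psi-\varphi$, so
\[
\frac{d}{d\tau}H_G(w)=\re\frac{G(w)}{w}=\left|\frac{G(w)}{w}\right|\sin\bigl(N(\psi-\varphi)-\varphi\bigr).
\]
We have $0<\psi-\varphi=\int_{-T}^{-1}p\le\delta p(-1)\le\delta$, and $N\delta\le1$.
So $N(\psi-\varphi)-\varphi$ lies in $(-\frac\pi2,1)$ and has the same sign as its sine.
As a function of $\varphi\in[0,\frac\pi2)$ it vanishes at $0$, and it is concave because
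\[
\frac{d\psi}{d\varphi}=\frac{\kappa}{1+(\kappa^2-1)\sin^2\varphi}
\]
is decreasing.
So once it is negative, it stays negative as $\varphi$ increases.

Since $\varphi$ decreases with $\tau$, the function $\tau\mapsto H_G(-\frac12+i\tau)$ is first non-increasing and then non-decreasing, where either part may be empty.
It is therefore at most the larger of its limits at $0$ and $\infty$.
These limits are $\pi T^{-N}$ and $\frac\pi2$, and $T^{-N}\ge\frac12$ by assumption.
\end{proof}

The last lemma is needed for the examples in Theorem \ref{Thm:optimal}.
It bounds a stable variable from below and shifts its mean, while only rarely decreasing its value.

\begin{lemma}\label{Lemma:truncation}
Let $\alpha\in(1,2)$, $h>0$, $A>1$ and $\lambda=A^{1/(2\alpha-2)}$, and let $U$ be as in \textup{(F3)}.
On an extension of the probability space there is a random variable $U'\ge-A$ with
\begin{align*}
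P(U'<U)&\le1-2e^h+e^{2^\alpha h},\\
-EU'&\ge\alpha h^{1-1/\alpha}\bigl(2e^h-2^{\alpha-1}e^{2^\alpha h}\bigr)-\exp\bigl(-\lambda(A-\sqrt A)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $\theta=h^{1/\alpha}$.
Put $\chi(x)=(1-e^{-\theta x})^2$ for $x>0$ and $\chi(x)=0$ for $x\le0$.
Given $U$, let $U'=0$ with probability $\chi(U)$, and let $U'=\max(U,-A)$ otherwise.
Then
\[
P(U'<U)=E\chi(U)\le E(1-e^{-\theta U})^2=1-2e^h+e^{2^\alpha h}.
\]
Since $EU=0$, we have $-EU'=E[U\chi(U)]-E\max(-A-U,0)$.
Differentiating the Laplace transform gives $E[Ue^{-tU}]=-\alpha t^{\alpha-1}\exp(t^\alpha)$ for $t>0$.
Therefore
\[
E[U\chi(U)]\ge E[U(1-e^{-\theta U})^2]=\alpha h^{1-1/\alpha}\bigl(2e^h-2^{\alpha-1}e^{2^\alpha h}\bigr).
\]
Finally, $\lambda\ge1$ implies $\max(x,0)\le e^{\lambda x}$ for all real $x$.
As $\lambda^{\alpha-1}=\sqrt A$, we get
\[
E\max(-A-U,0)\le\exp(\lambda^\alpha-\lambda A)=\exp\bigl(-\lambda(A-\sqrt A)\bigr).\qedhere
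\]
\end{proof}

\end{document}
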